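# On the Optimal Convergence Rate of Multicalibration Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicalibration boosting repeatedly regresses residuals on weak learners that can read the current prediction. Its known worst-case error after $T$ rounds is $O(T^{-1/2})$. We determine the best rate that $T$ rounds of regression can achieve. It is $\Theta(T^{-3/4})$ for the prediction gap, $\tilde\Theta(T^{-1})$ for the multicalibration error with arbitrary weak learners such as hard-split trees, and $\tilde\Theta(T^{-3/2})$ for weak learners that are Lipschitz in the prediction. The upper bounds come from an accelerated algorithm that solves one weighted least-squares problem per round and returns a randomized predictor. They do not depend on the number of weak learners or on their conditioning. One family of instances gives all three lower bounds, even against algorithms that run any number of squared-loss or log-loss regressions per round. We also show that the standard algorithm can be as slow as $T^{-1/2}$, so it is not optimal.

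## 1 Introduction

A predictor is multicalibrated if, at each value it predicts, its residuals are uncorrelated with a rich class of tests (Hébert-Johnson et al., 2018). A practical way to obtain one is to fit an ensemble to the residuals with the current prediction as an extra feature, and to repeat (Globus-Harris et al., 2023; Tax et al., 2026). Each repetition trains a full model and must wait for the previous one, so the number of rounds is a basic measure of cost.

**Greedy versus Accelerated Boosting.** Haimovich et al. (2026) proved that this greedy iteration reaches error $O(T^{-1/2})$ within $T$ rounds. They also proved linear convergence when the projector onto the weak learners moves slowly enough. They left open whether the bounds are tight and whether faster rates hold more broadly. In convex optimization, the corresponding questions are answered by acceleration together with oracle lower bounds. Can multicalibration be accelerated too? Does smoothness of the weak learners matter? How many rounds are unavoidable?

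We answer these questions up to a logarithmic factor. The error measures are defined in Section 3.

| Error measure | Greedy algorithm | Our algorithm | Every regression-based algorithm |
|---|---|---|---|
| Prediction gap | $\Theta(T^{-1/2})$ | $O(T^{-3/4})$ | $\Omega(T^{-3/4})$ |
| Bounded tests | $\Theta(T^{-1/2})$ | $O(T^{-1}\log T)$ | $\Omega(T^{-1})$ |
| Lipschitz tests | $O(T^{-1/2})$ | $O(T^{-3/2}\log T)$ | $\Omega(T^{-3/2})$ |

The upper bounds for the greedy algorithm were known. The other bounds are proved in Sections 4 and 5. In particular, $\tilde\Theta(1/\varepsilon)$ rounds of regression are necessary and sufficient for $\varepsilon$-multicalibration in the usual sense of expected calibration error (ECE). Lipschitz weak learners lower this to $\tilde\Theta(\varepsilon^{-2/3})$, but they do not suffice for a dimension-free linear rate.

## 2 Related Work

**Multicalibration via Regression.** Globus-Harris et al. (2023) reduced multicalibration to squared-error regression on level sets. Jin et al. (2025) showed that one round suffices under a loss saturation condition, and Tax et al. (2026) introduced the multi-round algorithm MCGrad. Its convergence, and that of related procedures, is studied by Haimovich et al. (2026), Ye and Li (2026), and Globus-Harris and Livni Navon (2026). The standard argument charges the squared error of each round to a decrease of the loss, which gives $T^{-1/2}$.

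**Other Oracles and Resources.** Casacuberta et al. (2026) use a conditional multiaccuracy oracle, which may return any multiaccurate predictor and is therefore weaker than regression. They obtain randomized swap multicalibration with $O(\varepsilon^{-3})$ calls, obtain a smooth version with $O(\varepsilon^{-2})$ calls, and prove lower bounds in that setting. Sample complexity, which we do not address, is treated by Collina et al. (2026), Noarov and Roth (2026), and Okoroafor (2026).

**Ideas We Build On.** Our choice of forecasts combines the fixed-point step of defensive forecasting (Vovk et al., 2005) with optimistic updates (Rakhlin and Sridharan, 2013). Adaptively refined grids of prediction values are used for online multicalibration by Huang et al. (2026). Our lower bounds follow the pattern of chain constructions in optimization, where each oracle call uncovers one new coordinate (Nesterov, 2004). The slow example for the greedy algorithm is in the spirit of Aaronson's (2005) example for the standard agreement protocol.

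## 3 Preliminaries and Problem Setup

**Multicalibration and Notation.** Let $(x,y)\sim D$ with $y\in[0,1]$. The distribution $D$ is arbitrary and may be that of a training set. Let $\mathcal B$ be a set of bounded weak learners $b(x,v)$, where $v\in\mathbb R$ is a prediction value. Elements of $\mathcal S=\operatorname{span}\mathcal B$ are called ensembles. A randomized predictor outputs a value $f$ that is independent of $y$ given $x$. Define

$$
\begin{aligned}
\mathrm{Gap}(f)^2&=\sup_{b\in\mathcal S}\ \mathbb E\big[2b(x,f)(y-f)-b(x,f)^2\big],\\
\mathrm{MCE}(f)&=\sup\big\{\mathbb E[b(x,f)(y-f)]:\ b\in\mathcal S,\ \|b\|_\infty\le1\big\},\\
\mathrm{MCE}_{\rm Lip}(f)&=\sup\big\{\mathbb E[b(x,f)(y-f)]:\ b\in\mathcal S,\ \|b\|_\infty+\mathrm{Lip}(b)\le1\big\},
\end{aligned}
$$

where $\mathrm{Lip}(b)$ is the Lipschitz constant in $v$, uniformly over $x$. Then $\mathrm{MCE}_{\rm Lip}\le\mathrm{MCE}\le\mathrm{Gap}$.

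The greedy algorithm sets $f_{t+1}=f_t+\eta h_t(x,f_t)$, where $h_t$ is the least-squares fit to $y-f_t$. Thus $\mathrm{Gap}(f_t)=\|f_{t+1}-f_t\|_{L^2}/\eta$ is the normalized prediction gap of Haimovich et al. (2026). If the vector of weak learners has Euclidean norm at most $B_2$, their error vector has norm at most $B_2\,\mathrm{MCE}$. If that vector of weak learners is also $L_b$-Lipschitz, the norm is at most $(B_2+L_b)\,\mathrm{MCE}_{\rm Lip}$.

**Factorized Classes.** Suppose $\mathcal B$ consists of the products $u(x)\mathbf 1[v\le\theta]$, with $u$ in a class $\mathcal H$ bounded by one. If $f$ has finite range, then

$$\sum_v\sup_{u\in\mathcal H}\big|\mathbb E[u(x)(y-v)\mathbf 1[f=v]]\big|\le\mathrm{MCE}(f).$$

So MCE bounds the swap multicalibration error (Gopalan et al., 2023), and hence the ECE multicalibration error.

**Rounds.** In one round we choose finitely many levels $v_i(x)$, weights $w_i(x)\ge0$ and targets $r_i(x,y)$, all bounded. We receive

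$$h\in\arg\min_{h\in\mathcal S}\ \mathbb E\sum_i w_i\big(r_i-h(x,v_i)\big)^2. \tag{1}$$

This is weighted least squares with each example entered at several prediction values. A minimizer exists when $\mathcal B$ is finite; otherwise we assume that the oracle supplies one. We suppress the argument $x$, write $h_i=h(x,v_i)$, and set $0/0=0$.

**The Basic Procedure.** Our algorithm gradually places prediction mass on the levels. A *rule* offers, for each round $t$ and each $x$, a continuous path of triples $(m,\delta,w)$ along which $m$ runs from $0$ to $1$. Here $m$ is a forecast of $y$, and $\delta_i$ is the signed mass to be added at level $i$. We require

$$w_i\ge w_{t-1,i},\qquad \sum_i\delta_i^2/w_i\le1. \tag{2}$$

> **Algorithm 1 (a run of $\tau$ rounds).** Start with $g_0=1/2$, $w_0=0$ and $h_0=0$. For $t=1,\dots,\tau$:
>
> 1. For each $x$, take the first triple $(m_t,\delta_t,w_t)$ on the path such that
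> $$m_t=\mathrm{clip}_{[0,1]}\Big(g_{t-1}+\sum_i\delta_{t,i}a_{t,i}\Big),\qquad a_{t,i}=w_{t-1,i}h_{t-1,i}/w_{t,i}.$$
> 2. Obtain $h_t$ from (1), with weights $w_{t,i}$ and targets $a_{t,i}+\delta_{t,i}(y-m_t)/w_{t,i}$.
> 3. Set $g_t=m_t+\sum_i\delta_{t,i}(h_{t,i}-a_{t,i})$.

The right-hand side in Step 1 is continuous along the path, so a solution exists by the intermediate value theorem. Steps 1 and 3 use no labels and can be replayed on a new input.

**Ledgers.** A *ledger* is a finite family $(v_i,q_i,z_i)$ of functions of $x$, with $q_i\ge0$, such that

$$\mathbb E\sum_i q_i\,b(x,v_i)(y-v_i)=\mathbb E\sum_i z_i\,b(x,v_i)\qquad\text{for all }b\in\mathcal S. \tag{3}$$

We call $q_i$ the mass and $z_i$ the bias of level $i$. The bias is a label-free substitute for the residual, and no ensemble can tell the two apart.

To *adjust* a ledger, choose moves $d_i(x,m)$ that are continuous in $m$, with envelopes $|d_i(x,m)|\le e_i(x)$. Put $\Sigma=\sum_ie_i$. Run Algorithm 1 on $D$ reweighted by $\Sigma$, with $\delta_i=d_i(m)/\Sigma$ and $w_i=e_i/\Sigma$. Then replace $(q_i,z_i)$ by

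$$\bar q_i=q_i+\frac1\tau\sum_t d_i(m_t),\qquad \bar z_i=\frac1\tau\sum_t\big[z_i+d_i(m_t)(m_t-v_i)\big]+n_i,\qquad n_i=\frac{e_ih_{\tau,i}}\tau. \tag{4}$$

A step whose reweighting function has mean zero is skipped.

**The Accelerated Algorithm.** Fix an integer $K\ge1$. Each of the following stages is a run of $\tau=2K^2$ rounds.

- **Fill.** Each $x$ keeps a partition of $[0,1]$, initially into $K$ equal intervals. An interval $I$ has its midpoint $v_I$ as its level, and a counter $c_I$ that starts at $0$. The path consists of the pairs $(m,\theta)$ in which $\theta$ is a probability vector on the one or two current closed intervals containing $m$. Such a pair gives
$$c_I\leftarrow c_I+\theta_I,\qquad\text{and then}\qquad \delta_I=\theta_Ic_I|I|,\quad w_I=(c_I|I|)^2.$$
After each round, every current interval with $c_I\ge1/|I|$ is replaced in the partition by its two halves. The output, over all intervals ever used, is
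$$q_I=\sum_t\delta_{t,I},\qquad z_I=\sum_t\delta_{t,I}(m_t-v_I)+w_{\tau,I}h_{\tau,I}. \tag{5}$$

- **Clean.** With $s_I=z_I/q_I$, adjust using
$$d_I(m)=-\frac{z_I(m-v_I)}{(m-v_I)^2+s_I^2},\qquad e_I=\frac{q_I}2.$$

- **Shift** (optional). For each entry $(v,q,z)$, put $r=1/K+3|z|/q$ and add an entry $(v',0,0)$ with $v'=v+r\operatorname{sign}z$. Adjust using
$$d'(m)=\frac{r|z|}{(m-v)^2+r^2},\qquad d(m)=-\frac{z(m-v)}{(m-v)^2+r^2}-d'(m),$$
with envelopes $e'=|z|/r$ and $e=3|z|/(2r)$.

> **Algorithm 2 (accelerated multicalibration boosting).** Given $K_0$, let $\beta=201/202$ and $\omega\equiv1$. For $k=0,1,\dots$, while $K=\lfloor K_0\beta^{k/4}\rfloor\ge1$:
>
> 1. Run Fill, Clean and optionally Shift on $D$ reweighted by $\omega$.
> 2. Assign probability $\omega q_i/(7K^2)$ to the prediction $v_i$, and subtract these probabilities from $\omega$.
>
> Assign the remaining probability $\omega$ to the prediction $1/2$.

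**Why the Algorithm Works.** In a typical case, Fill leaves $K$ levels, each with a $1/K$ share of the mass and a bias of $1/K$ per unit mass. This is only the greedy rate $1/K\approx T^{-1/2}$. However, adding mass $d$ at level $v$ changes its bias by about $d(m-v)$. So Clean can cancel the bias of every level far from the forecast $m$, by adding or withdrawing a little mass. Only the few levels next to $m$ stay biased. They contribute $K^{-2}\approx T^{-1}$ to MCE and $K^{-3}\approx T^{-3/2}$ to $\mathrm{Gap}^2$.

## 4 Main Results

We now state the guarantees of Algorithm 2. The proofs are in Appendix A, and all implied constants are absolute.

**Proof Techniques and What Is New.** The analysis has three ingredients.

1. A potential inequality shows that all rounds of a run together add only a constant amount of regression error to the ledger (Lemma A.1).
2. Mass that has been placed can be withdrawn later. This is impossible when averaging iterates or converting an online forecaster to a batch predictor.
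3. Fill adds mass to an interval slowly at first and then splits the interval. As a result, little bias can be stranded near any single forecast value (Lemma A.4).

### 4.1 Arbitrary Weak Learners

**Theorem 4.1 (Accelerated Convergence).** *For every $T\ge2$ there is a $K_0$ with the following property. For every $D$ and $\mathcal B$, Algorithm 2 without Shift uses at most $T$ rounds and returns a randomized predictor $f$, with finite range in $[0,1]$, such that*

$$\mathrm{Gap}(f)=O\big(T^{-3/4}\big),\qquad \mathrm{MCE}(f)=O\big(T^{-1}\log T\big).$$

The weak learners may depend on the prediction in any way. Each example has positive weight at only $O(\sqrt T)$ levels in each regression.

### 4.2 Lipschitz Weak Learners

**Theorem 4.2 (Faster Convergence under Smoothness).** *With the same $K_0$, Algorithm 2 with Shift uses at most $T$ rounds and returns a real-valued randomized predictor $f$ such that*

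$$\mathrm{MCE}_{\rm Lip}(f)=O\big(T^{-3/2}\log T\big).$$

*Proof idea.* Shift pairs each remaining bias with an opposite bias at distance about $1/K$. A Lipschitz test sees only their difference, which gains a factor $1/K\approx T^{-1/2}$.

## 5 Lower Bounds

**Regression-Based Algorithms.** Call a function of $x$ *available* if it is determined by the functions $h(x,\cdot)$ of the ensembles $h$ returned in earlier rounds. In each round, a *regression-based algorithm* submits any number of solvable problems

$$\min_{h\in\mathcal S}\ \mathbb E\sum_i w_i\big[\Gamma\big(o_i+h(x,v_i)\big)-r_i\,h(x,v_i)\big], \tag{6}$$

where $\Gamma$ is convex and $v_i$, $w_i\ge0$, $o_i$ and $r_i(\cdot,y)$ are available. The oracle chooses among the minimizers. The law of the final prediction given $x$ must also be available.

The algorithm may know $D$ and use unlimited computation. The model covers squared-loss and log-loss boosting from a constant initial predictor, with any rescaling, momentum, recalibration or randomization. It also covers Algorithm 2. Some restriction on access to $x$ is needed, since otherwise the algorithm could output $\mathbb E[y\mid x]$.

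**Theorem 5.1 (Optimality).** *For every $T\ge1$ there are a finitely supported $D$ with binary labels, a finite class $\mathcal B$ of Lipschitz weak learners, and an exact oracle, such that every regression-based algorithm with $T$ rounds returns a predictor with*

$$\mathrm{Gap}(f)=\Omega(T^{-3/4}),\qquad \mathrm{MCE}(f)=\Omega(T^{-1}),\qquad \mathrm{MCE}_{\rm Lip}(f)=\Omega(T^{-3/2}).$$

*Proof idea.* Each round separates one layer of the population from the rest. The mean label of the unseparated part drifts through $\sqrt T$ values and rests at each for $\sqrt T$ rounds. We construct one ensemble that never gains a negative correlation on separated points and always gains a positive one on the rest, whatever is predicted (Appendix B.2).

For hard splits, the rate $1/T$ is already forced by one threshold and by the ordinary, non-swap error.

**Proposition 5.2 (One Split).** *For every $T\ge1$ there is an instance in which the weak learners depend on $v$ only through $\mathbf 1[v\le1/2]$, and for which the following holds. For every regression-based algorithm with $T$ rounds, some product $u(x)g(v)\in\mathcal S$ with $|u|,|g|\le1$ has correlation at least $1/(16(T+1))$ with the residual.*

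Finally, the analysis of Haimovich et al. (2026) is tight for the algorithm they study.

**Proposition 5.3 (The Greedy Rate).** *For every $T\ge1$ and $\eta\in(0,1]$ there is an instance on which the greedy algorithm, started at $f_0=1/2$, has $\mathrm{MCE}(f_t)\ge3/(64\sqrt T)$ for all $t<T$.*

## 6 Conclusion

We have identified the optimal exponents for multicalibration by regression: $3/4$ for the prediction gap, $1$ for bounded tests, and $3/2$ for Lipschitz tests. Greedy boosting provably misses the first two.

**Limitations and Future Work.** A factor $\log T$ remains in two of the three rates. The upper bounds assume an exact least-squares oracle and apply to the distribution on which it is run; we prove no generalization bound. Our predictors are randomized. In Theorem 4.2 they may leave $[0,1]$, as squared-loss boosting iterates may. The constants are large, and we have not tested the algorithm on data. The hard instances grow with $T$, so faster rates that depend on the number of weak learners remain possible.

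## Appendix A. Proofs for Section 4

### A.1 The Potential Inequality

*Overview.* Any growth of the weighted norm of $h_t$ is paid for by a decrease in the squared loss of $g_t$.

**Lemma A.1.** *For every rule, Algorithm 1 satisfies $\mathbb E\sum_iw_{\tau,i}h_{\tau,i}^2\le1/4$ and*

$$\mathbb E\sum_i b(x,v_i)\Big[\sum_{t\le\tau}\delta_{t,i}(y-m_t)-w_{\tau,i}h_{\tau,i}\Big]=0\qquad\text{for all }b\in\mathcal S. \tag{7}$$

*Proof.* The normal equations of Step 2 are

$$\mathbb E\sum_ib(x,v_i)\big[w_{t-1,i}h_{t-1,i}+\delta_{t,i}(y-m_t)-w_{t,i}h_{t,i}\big]=0.$$

Summing over $t$ gives (7).

Let $\Psi_t=\mathbb E\sum_iw_{t,i}h_{t,i}^2$. Drop the index $t$ and put $A=\sum_i\delta_ia_i$ and $R=\sum_i\delta_i(h_i-a_i)$. The normal equation with $b=h_t$ reads $\Psi_t=\mathbb E[\sum_iw_ia_ih_i+(A+R)(y-m)]$. Writing $\Psi_t=2\Psi_t-\Psi_t$, we get

$$\Psi_t=\mathbb E\Big[\sum_iw_ia_i^2-\sum_iw_i(h_i-a_i)^2+2(A+R)(y-m)\Big].$$

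The weights do not decrease, so $\mathbb E\sum_iw_ia_i^2\le\Psi_{t-1}$. By (2) and Cauchy–Schwarz, $R^2\le\sum_iw_i(h_i-a_i)^2$. Hence

$$\Psi_t\le\Psi_{t-1}+\mathbb E\big[2A(y-m)+2R(y-m)-R^2\big].$$

Since $g_t=m+R$, we have $2R(y-m)-R^2=(y-m)^2-(y-g_t)^2$. Since $m$ is the projection of $g_{t-1}+A$ onto $[0,1]$, which contains $y$,

$$2A(y-m)\le2(m-g_{t-1})(y-m)\le(y-g_{t-1})^2-(y-m)^2.$$

Thus $\Psi_t+\mathbb E(y-g_t)^2$ is non-increasing. Its initial value is at most $1/4$. ∎

**Lemma A.2.** *The update (4) preserves (3), and*

$$\mathbb E\sum_i\frac{n_i^2}{e_i}\le\frac{\mathbb E\Sigma}{4\tau^2},\qquad \mathbb E\sum_i|n_i|\le\frac{\mathbb E\Sigma}{2\tau}.$$

*Proof.* Condition (2) holds because $|d_i|\le e_i$. Written under $D$, Lemma A.1 says that $\mathbb E\sum_ie_ih_{\tau,i}^2\le\mathbb E\Sigma/4$ and

$$\mathbb E\sum_ib(x,v_i)\Big[\frac1\tau\sum_td_i(m_t)(y-m_t)-n_i\Big]=0.$$

Add this identity to (3) and use $y-m_t=(y-v_i)-(m_t-v_i)$. This gives (3) for $(\bar q,\bar z)$. The first bound follows from the definition of $n_i$, and the second from Cauchy–Schwarz. ∎

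### A.2 The Fill Stage

*Overview.* Fill places mass of order $K^2$ at every $x$, and no interval receives much more mass than the inverse of its length.

Write $w_I,h_I$ for the values at the end of Fill. Let $\psi=\sum_Iw_Ih_I^2$ and $J=\lfloor\log_2K\rfloor+3$.

**Lemma A.3.** *Fill produces a ledger with $\mathbb E\psi\le1/4$. For every $x$ it uses at most $5K$ intervals, whose lengths are $2^{-j}/K$ with $0\le j<J$. Moreover,*

$$\frac{K^2}{12}\le\sum_Iq_I\le4K^2,\qquad |I|q_I\le w_I\le\min\{4,\,2|I|q_I\},\qquad |z_I|\le\frac{|I|q_I}2+w_I|h_I|.$$

*Proof.* The counters increase and $\sum_I\delta_I^2/w_I=\sum_I\theta_I^2\le1$, so (2) holds. Lemma A.1 shows that (5) is a ledger and that $\mathbb E\psi\le1/4$. The bound on $z_I$ holds because $m_t\in I$ whenever $\delta_{t,I}>0$.

The counters sum to $2K^2$, and an interval splits only when $c_I\ge1/|I|\ge K$. So there are at most $2K$ splits, and every split interval has length at least $1/(2K^2)$. This bounds the number and the lengths of the intervals.

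When a counter increases by $\theta$ to the value $c$, its square increases by an amount in $[\theta c,2\theta c]$. Therefore

$$|I|c_I^2/2\le q_I\le|I|c_I^2.$$

Also $c_I\le1/|I|+1\le2/|I|$. These facts give the bounds on $w_I$, and they give $\sum_Iq_I\le2\sum_Ic_I=4K^2$.

Let $F$ be the sum of $1/|I|$ over the split intervals. Their counters total at most $2F$. The counters of their unsplit halves total at most $4F$, and those of unsplit initial intervals at most $K^2$. Hence $2K^2\le6F+K^2$, and $\sum_Iq_I\ge F/2\ge K^2/12$. ∎

Intervals with $q_I=0$ have $z_I=0$ and are ignored below.

### A.3 The Clean Stage

*Overview.* We bound the bias that survives cleaning at a forecast $m$, uniformly in $m$. It then does not matter which forecasts occur during the stage.

**Lemma A.4.** *After Clean, $q_I/2\le\bar q_I\le3q_I/2$, and*

$$\mathbb E\sum_I|\bar z_I|\le61J,\qquad \mathbb E\sum_I\frac{\bar z_I^2}{\bar q_I}\le\frac{169}K.$$

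*Proof.* The AM–GM inequality gives $|d_I|\le q_I/2$, which proves the bounds on $\bar q_I$.

Fix $x$ and $m$. Put $\Delta_I=|m-v_I|$ and $k_I=(1+\Delta_I^2/|I|^2)^{-1}$. The midpoints of intervals of a given length lie on a lattice with that spacing. So the sum of $k_I$ over any one length is at most $1+\pi\le5$.

The surviving bias $\rho_I=z_I+d_I(m)(m-v_I)$ satisfies

$$|\rho_I|=q_I\,\phi_I(|s_I|),\qquad \phi_I(s)=\frac{s^3}{\Delta_I^2+s^2}\le\min\Big\{s,\frac{s^2}{2\Delta_I}\Big\}.$$

The function $\phi_I$ is increasing. By Lemma A.3, $|s_I|\le\max\{|I|,\nu_I\}$, where $\nu_I=2w_I|h_I|/q_I$. We consider the two cases.

*Case $|s_I|\le|I|$.* Here $|\rho_I|\le q_I|I|k_I\le4k_I$ and $\rho_I^2/q_I\le4|I|k_I$.

*Case $|s_I|\le\nu_I$.* Here $\rho_I^2/q_I\le q_I\nu_I^2\le8|I|w_Ih_I^2$. If $\Delta_I\ge|I|$, then

$$|\rho_I|\le\frac{q_I\nu_I^2}{2|I|}\le4w_Ih_I^2.$$

If $\Delta_I<|I|$, then $k_I>1/2$, and

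$$|\rho_I|\le2w_I|h_I|\le w_I+w_Ih_I^2\le8k_I+w_Ih_I^2.$$

Summing over the $J$ lengths, we obtain for every $m$

$$\sum_I|\rho_I|\le60J+4\psi,\qquad \sum_I\frac{\rho_I^2}{q_I}\le\frac{40+8\psi}K.$$

By convexity, the same bounds hold for the average of $\rho_I$ over $m_1,\dots,m_\tau$.

Since $\Sigma\le2K^2=\tau$, Lemma A.2 gives $\mathbb E\sum_I|n_I|\le1/2$ and $\mathbb E\sum_In_I^2/q_I\le1/(16K^2)$. Using $\mathbb E\psi\le1/4$, the first quantity in the lemma is at most $60J+3/2$. Using also $\bar q_I\ge q_I/2$, the second is at most $4\big(42/K+1/(16K^2)\big)$. ∎

### A.4 The Shift Stage

*Overview.* For every forecast, the biases left at $v$ and $v'$ cancel each other.

**Lemma A.5.** *After Shift, all masses are nonnegative and their sum lies in $[5K^2/144,\,7K^2]$. For every $b\in\mathcal S$ with $\|b\|_\infty+\mathrm{Lip}(b)\le1$, both sides of (3) are $O(J/K)$.*

*Proof.* Let $(v,q,z)$ be an entry after Clean. The stated envelopes are valid by AM–GM. We have

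$$d'\ge0,\qquad |d|\le\frac{3|z|}{2r}\le\frac q2,\qquad |d+d'|\le\frac{|z|}{2r}\le\frac q6.$$

The total mass after Clean lies in $[K^2/24,6K^2]$, so the first claim follows.

Direct substitution gives $z+d(m)(m-v)=-d'(m)(m-v')$ for every $m$. Apart from the terms $n_i$ in (4), the two entries therefore contribute to $\sum_i\bar z_ib(x,v_i)$ an average of terms

$$d'(m)(m-v')\big[b(x,v')-b(x,v)\big].$$

Each has absolute value at most

$$\frac{r^2|z|\,(|m-v|+r)}{(m-v)^2+r^2}\le\frac32\,r|z|=\frac32\Big(\frac{|z|}K+\frac{3z^2}q\Big).$$

By Lemma A.4, the expected sum of these bounds is $O(J/K)$. Finally, $\Sigma\le\frac52K\sum|z|$, so Lemmas A.2 and A.4 give $\mathbb E\sum_i|n_i|=O(J/K)$. ∎

### A.5 Proof of Theorems 4.1 and 4.2

*Overview.* Each pass of Algorithm 2 assigns a constant fraction of the remaining probability, so later passes can be shorter.

Let $K_k$ and $\omega_k$ be the values of $K$ and $\omega$ at the start of pass $k$. With or without Shift, the masses $q_i/(7K_k^2)$ sum to a number in $[1/202,1]$. The predictor is therefore well defined, and $\omega_k\le\beta^k$. The probability left at the end is less than $K_0^{-4}$.

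Each of $\mathrm{MCE}$, $\mathrm{Gap}^2$ and $\mathrm{MCE}_{\rm Lip}$ is a supremum of expressions that are linear in the prediction probabilities. Each is thus at most the sum of the contributions of the passes, plus $K_0^{-4}$ for the leftover probability.

For a ledger after Clean, (3) implies

$$\mathbb E\sum_iq_i\big[2b(x,v_i)(y-v_i)-b(x,v_i)^2\big]=\mathbb E\sum_i\big[2z_ib(x,v_i)-q_ib(x,v_i)^2\big]\le\mathbb E\sum_i\frac{z_i^2}{q_i}.$$

Let $J_0=\lfloor\log_2K_0\rfloor+3$. By Lemma A.4, pass $k$ without Shift contributes $O(\beta^kK_k^{-3})$ to $\mathrm{Gap}^2$ and $O(\beta^kJ_0K_k^{-2})$ to MCE. By Lemma A.5, pass $k$ with Shift contributes $O(\beta^kJ_0K_k^{-3})$ to $\mathrm{MCE}_{\rm Lip}$.

Since $K_k\ge K_0\beta^{k/4}/2$, all three sums are dominated by geometric series. They are $O(K_0^{-3})$, $O(J_0K_0^{-2})$ and $O(J_0K_0^{-3})$, respectively. The number of rounds is at most

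$$\sum_k6K_k^2\le\frac{6K_0^2}{1-\sqrt\beta}\le2424K_0^2.$$

Take $K_0=\lfloor\sqrt{T/2424}\rfloor$. If $K_0=0$, then $T$ is bounded and the constant predictor satisfies the claims. ∎

## Appendix B. Proofs for Section 5

### B.1 Hiding a Filtration

*Overview.* For any filtration, we define weak learners for which each round reveals only one more of its steps.

Let the domain be finite, let $y\in\{0,1\}$, and put $\mu(x)=\mathbb E[y\mid x]$. Let $\mathcal A_0,\mathcal A_1,\dots$ be successively finer partitions of the domain, with $\mathcal A_0$ trivial. Put $\mu_k=\mathbb E[y\mid\mathcal A_k]$ and

$$\mathcal V=\big\{u:\ \mathbb E[u(x)(y-\mu_k)\mid\mathcal A_{k-1}]=0\ \text{ for all }k\ge1\big\}.$$

For a finite set $\mathcal G$ of bounded functions on $\mathbb R$, let $\mathcal B$ consist of the products $u(x)g(v)$, with $u$ in a basis of $\mathcal V$ and $g\in\mathcal G$.

**Lemma B.1.** *There is an exact oracle for which every function available after $t$ rounds is $\mathcal A_t$-measurable.*

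*Proof.* For $u\in\mathcal V$ and $t\ge1$, let $u_t=\mathbb E[u\mid\mathcal A_t]$. Since $\mathbb E[u_ty\mid\mathcal A_t]=\mathbb E[u\mu_t\mid\mathcal A_t]$,

$$\mathbb E[u-u_t\mid\mathcal A_t]=0,\qquad \mathbb E[(u-u_t)y\mid\mathcal A_{t-1}]=0. \tag{8}$$

By (8), $u-u_t$ satisfies the conditions defining $\mathcal V$ for $k\le t$, and hence so does $u_t$. For $k>t$, the function $u_t$ satisfies them because it is $\mathcal A_k$-measurable. Thus $u_t\in\mathcal V$.

Suppose the lemma holds after $t-1$ rounds. Let $h=\sum_gu^{g}(x)g(v)$ solve a problem (6) in round $t$, and put $\tilde h=\sum_gu^g_t(x)g(v)\in\mathcal S$. The data of the problem are $\mathcal A_{t-1}$-measurable, so $\tilde h(x,v_i)=\mathbb E[h(x,v_i)\mid\mathcal A_t]$.

By Jensen's inequality, replacing $h$ by $\tilde h$ does not increase the terms involving $\Gamma$. Each $r_i$ is affine in the binary label, so (8) shows that the linear terms do not change. Hence $\tilde h$ is also a minimizer, and the oracle returns it. ∎

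### B.2 Proof of Theorem 5.1

*Overview.* We construct a layered instance and one test for each window of prediction values. A partition of unity then joins the tests into one ensemble.

**Parameters.** Let $K=\lceil\sqrt T\rceil$, $N=K^2$ and $\sigma=1/(16K)$. Put

$$p_j=\tfrac12+4j\sigma,\qquad p_j^\pm=p_j\pm3\sigma,\qquad c=\frac{3\sigma}{7^{1/K}-1}.$$

Since $(\ln7)/K\le7^{1/K}-1\le6/K$, we have $1/32\le c\le1/10$.

**The Instance.** We specify each point by an unnormalized mass and a value of $\mu$. There is a *core* of two points, each of mass $K$, with values $p_{K-1}$ and $p_{K+1}$. There are also layers $1,\dots,N$, divided into $K$ consecutive blocks of $K$ layers. Let $U_k$ be the union of the core and all layers after $k$. A layer $k$ in block $j$ contains the following points.

- A *pair* of points of mass $1$, with values $p_j^-$ (the upper point) and $p_j^--2c$.
- If $j\ge2$ and $k$ is the first layer of the block, the *entry points* of block $j$. For each $l=0,\dots,K$ there is one with value $p_l^+$ and mass $K/(1+(j-l)^2)$. There is one more with value $0$ and mass $1$.
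- If $k\ge2$, a *balancing point* with value $0$ or $1$, omitted if its mass is zero.

Choose the balancing points in the order $k=N,\dots,2$, so that $U_k$ has mean label $p_j$ whenever $k$ is in block $j$. This already holds for the core $U_N$.

Let $M_k$ be the mass of $U_k$, and $P_k$ the mass of the non-balancing points of layer $k$. Let $\gamma_k\in\{0,4\sigma\}$ be the difference between the prescribed means of $U_k$ and $U_{k-1}$, with $\gamma_1=0$. The prescribed means lie in $[1/2,3/4]$, so a balancing mass of at most $4(\gamma_kM_k+P_k)$ suffices. Thus

$$M_{k-1}\le(1+4\gamma_k)M_k+5P_k.$$

Since $\sum_k\gamma_k\le1/4$ and $\sum_kP_k=O(K^2)$, the total mass is $M=O(K^2)$. Dividing the masses by $M$ gives $D$.

For $1\le k\le N$, the cells of $\mathcal A_k$ are $U_k$, the pair of layer $k$, and all other points as singletons. For $k>N$, all cells are singletons.

**Membership in $\mathcal V$.** Describe a function $u$ by its *charges* $\pi(x)=u(x)\cdot\mathrm{mass}(x)$. Define the affine functions

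$$\Phi_k(v)=\sum_{x\in U_k}\pi(x)(\mu(x)-v).$$

Our tests vanish on the lower points of the pairs. Let $\pi_k$ be the charge on the upper point of the pair in layer $k$. For $k\le N$, we have $\mu_k=\mu$ outside $U_k$ and this pair. Hence $u\in\mathcal V$ if and only if

$$\Phi_k(p_j)+c\,\pi_k=0\qquad\text{for every block }j\text{ and every layer }k\text{ in it}. \tag{9}$$

**The Tests $u_0,\dots,u_K$.** Fix $l\in\{0,\dots,K\}$. For $j\ne l$, let

$$\Lambda_j(v)=G_j\,\frac{p_j-v}{p_j-p_l^+},\qquad G_j=\begin{cases}1,&j>l,\\49,&j<l.\end{cases}$$

We choose charges so that $\Phi_k=\Lambda_j$ and $\pi_k=0$ throughout each block $j\ne l$. This gives (9) in those blocks. All charges not mentioned are zero.

*The core.* If $l<K$, put equal charges on its two points so that $\Phi_N=\Lambda_K$. If $l=K$, put charge $1/\sigma$ on its upper point, so that $\Phi_N=\Lambda_{K+1}$. In both cases $|u_l|\le16$ on the core, and $\Phi_N(v)\ge1$ for all $v\le p_l^+$.

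*Entry points.* Let $2\le j\le K$, and suppose $i=j-l\notin\{0,1\}$. Then $\Lambda_{j-1}$ and $\Lambda_j$ agree at $p_l^+$, and

$$\Lambda_{j-1}(v)-\Lambda_j(v)=\pi\cdot(p_l^+-v),\qquad \pi=\frac{4G_j}{\sigma(4i-7)(4i-3)}>0.$$

Put this charge on the entry point of block $j$ with value $p_l^+$. Since $(4i-7)(4i-3)\ge1+i^2$, we have $0<u_l\le3136$ at that point.

*Block $l$, when $l\ge1$.* The charges in later blocks and in the core give $\Phi_{lK}=\Lambda_{l+1}$. This function equals $4$ at $p_l$ and $7$ at $p_l^-$. Going backward through the block, set $\pi_k=-\Phi_k(p_l)/c$, as (9) requires.

This charge sits at the value $p_l^-$. So it leaves $\Phi(p_l^-)$ unchanged and multiplies $\Phi(p_l)$ by $1+3\sigma/c=7^{1/K}$. After $K$ layers, $\Phi_{(l-1)K}$ equals $28$ at $p_l$ and $7$ at $p_l^-$. Therefore $\Phi_{(l-1)K}=\Lambda_{l-1}$, as needed for the preceding block. The charges $\pi_k$ are negative, and $|\pi_k|\le28/c\le896$.

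**The Test $u_{K+1}$.** Here we arrange $\Phi_k(v)=(v-p_j)/(\sigma p_j)$ throughout each block $j$, with no charge on the pairs. To do so, put charge $-1/(2\sigma p_K)$ on each core point. For $j\ge2$, put charge $-4/(p_{j-1}p_j)$ on the entry point of block $j$ with value $0$. Then (9) holds, $|u_{K+1}|\le16$, and $\Phi_N(v)\ge1$ for all $v\ge p_K+\sigma$.

**Joining the Tests.** Let $\mathcal G=\{\lambda_0,\dots,\lambda_{K+1}\}$ be the following piecewise linear partition of unity on $\mathbb R$. The function $\lambda_l$ equals $1$ within distance $3\sigma/2$ of $p_l$ and vanishes beyond distance $5\sigma/2$, except that $\lambda_0$ stays equal to $1$ on the left and $\lambda_{K+1}$ stays equal to $1$ on the right. Put

$$b(x,v)=\sum_l\lambda_l(v)u_l(x)\in\mathcal S.$$

With $C=3136$, we have $\|b\|_\infty\le C$ and $\mathrm{Lip}(b)\le2C/\sigma$.

Outside the core, $u_l$ is positive only at points with value $p_l^+$. It is negative only at points with value $p_l^-$, or with value $0$ when $l=K+1$. Also $u_0\ge0$ and $u_{K+1}\le0$. Hence $u_l(x)(\mu(x)-v)\ge\frac\sigma2|u_l(x)|$ outside the core whenever $\lambda_l(v)>0$. Together with the bounds on $\Phi_N$, this shows that for every $v\in\mathbb R$,

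$$b(x,v)(\mu(x)-v)\ge\tfrac\sigma2|b(x,v)|\quad\text{for }x\notin U_N,\qquad\ \ \sum_{x\in U_N}\mathrm{mass}(x)\,b(x,v)(\mu(x)-v)\ge1. \tag{10}$$

**The Three Bounds.** Since $T\le N$, Lemma B.1 shows that the prediction has the same law at both core points. Then (10) gives

$$\mathbb E[b(x,f)(y-f)]\ge1/M.$$

Dividing by the two norms of $b$ yields $\mathrm{MCE}(f)=\Omega(K^{-2})$ and $\mathrm{MCE}_{\rm Lip}(f)=\Omega(K^{-3})$.

For the gap, use the ensemble $\kappa b$ with $\kappa=\sigma/C$. Outside the core,

$$2\kappa b(\mu-v)-\kappa^2b^2\ge\kappa|b|(\sigma-\kappa C)=0.$$

The core has mass $2K$, and $|b|\le16$ there. Therefore

$$\mathrm{Gap}(f)^2\ge\frac{2\kappa-512K\kappa^2}M\ge\frac\kappa M=\Omega(K^{-3}).\qquad∎$$

### B.3 Proof of Proposition 5.2

*Overview.* We use a simpler layered instance in which the mean label does not drift.

Let $x=(i,a,a')$ be uniform on $\{1,\dots,T+1\}\times\{\pm1\}^2$, with $\mu=\frac12+\frac{a+a'}4$. For $k\le T$, the partition $\mathcal A_k$ separates all points with $i<k$, splits layer $k$ according to $a$, and keeps all later layers in one cell. For $k>T$ it is discrete. Define

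$$u=\begin{cases}a-a',&i\le T,\\ a,&i=T+1,\end{cases}\qquad u'=|a-a'|,\qquad g(v)=2\cdot\mathbf 1[v\le\tfrac12]-1,$$

and let $\mathcal G=\{1,g\}$.

For $k\le T$, the difference $\mu-\mu_k$ equals $a'/4$ on layer $k$ and $(a+a')/4$ on later layers. The average of $u(\mu-\mu_k)$ is $-1/4$ on layer $k$, is $1/4$ on the last layer, and is zero on the others. The average of $u'(\mu-\mu_k)$ is zero on every layer. So $u,u'\in\mathcal V$.

Let $b=u+u'g$. On layers $i\le T$, either $a=a'$ and $b=0$, or $\mu=1/2$ and $b\cdot(\mu-v)\ge0$. On the last layer, $u'g\cdot(\mu-v)\ge0$, and $u\cdot(\mu-v)$ has average $1/4$ for every $v$.

By Lemma B.1, the prediction has the same law throughout the last layer. Thus $\mathbb E[b(x,f)(y-f)]\ge1/(4(T+1))$. One of $u/2$ and $u'g/2$ is the required product. ∎

### B.4 Proof of Proposition 5.3

*Overview.* The label is a stopped random walk, and each greedy round discovers one step.

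Let $x=(\chi_1,\dots,\chi_T)$ consist of independent uniform signs, and put $\chi_0=1$. The weak learners are $u(x)\mathbf 1[v\le\theta]$, with $u\in\{1,\chi_0\chi_1,\dots,\chi_{T-1}\chi_T\}$ and $\theta\in\mathbb R$.

Let $\rho=1/(8\sqrt T)$. Choose $\rho_1,\dots,\rho_T\in[\rho/2,\rho]$ so that, for each $t$, the map

$$L_t(\xi)=\sum_{s\le t}\big(1-(1-\eta)^{t-s+1}\big)\rho_s\xi_s$$

is injective on $\{-1,0,1\}^t$. This excludes only finitely many hyperplanes. Set $\mu_0=1/2$ and

$$\mu_t=\mu_{t-1}+\rho_t\alpha_t\chi_t,\qquad \alpha_t=\mathbf 1\big[|\mu_s-\tfrac12|\le\tfrac14\text{ for all }s\le t-2\big],\qquad y=\mu_T.$$

Then $|y-\frac12|\le\frac14+2\rho\le\frac12$. Kolmogorov's maximal inequality gives $\Pr[\alpha_t=1]\ge3/4$.

We show by induction that $f_t=\frac12+L_t(\alpha_1\chi_1,\dots,\alpha_t\chi_t)$. If this holds at time $t$, then $f_t$ determines $(\alpha_s\chi_s)_{s\le t}$. The next regression separates over the level sets of $f_t$.

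On a level set where some $\alpha_s$ with $s\le t$ is zero, $y=\mu_{t+1}$ is constant. On any other level set, $\chi_1,\dots,\chi_t$ are fixed. There the features reduce to the orthonormal family consisting of $1$, $\chi_{t+1}$, and $\chi_{j-1}\chi_j$ for $j\ge t+2$. The conditional correlation of $\chi_{j-1}\chi_j$ with $y$ is

$$\rho_j\,\mathbb E[\alpha_j\chi_{j-1}\mid\chi_1,\dots,\chi_t]=0,$$

because $\alpha_j$ depends only on $\chi_1,\dots,\chi_{j-2}$.

In both cases the fit to $y$ is $\mu_{t+1}$. Hence $f_{t+1}=(1-\eta)f_t+\eta\mu_{t+1}$, which completes the induction.

Finally, $\alpha_{t+1}\chi_t$ is a function of $f_t$. Its product with the feature $\chi_t\chi_{t+1}$ is an ensemble bounded by one. The correlation of this ensemble with $y-f_t$ is $\rho_{t+1}\Pr[\alpha_{t+1}=1]\ge3/(64\sqrt T)$. ∎
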